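# How Much of an Auction Is a Waterfall Worth? Simulating Auctions with Passbacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher who cannot run an auction among $n$ ad exchanges can still offer each impression to $d$ of them in turn, at posted prices. We ask what fraction of the revenue of the missing second-price auction she can recover when she knows neither the exchanges' value distributions nor which of them are strategic. For $d\le 0.95n$ and for $d=n$, the answer is an explicit function $\kappa(d/n)$, up to a factor $1+O(1/n)$. It is close to $d/n$ for short lists and equals $0.745\ldots$ for full ones. Our learning algorithm shows each exchange a fixed fraction of the prices it would have faced in the auction, so manipulating the learning is nearly useless. We also prove that $0.745\ldots$ cannot be beaten in large markets even if every exchange is willing to buy at a loss to attract inventory.

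## 1 Introduction

Online publishers sell their impressions through several competing exchanges. A single auction among the exchanges would let competition set the price, but a publisher may only be able to approach them one at a time. Nazerzadeh, Paes Leme, Rostamizadeh and Syed [16] asked whether learning can stand in for this auction. In their model each impression is offered to one exchange. Their algorithms earn the second-highest of the revenues that could be extracted from the exchanges individually.

That benchmark differs from the revenue of the auction itself, which is the expected second-highest *realized* value. Appendix A of [16] shows that the latter is out of reach with one offer per impression. In practice a rejected impression can be passed back and offered to another exchange, an arrangement called a *waterfall*. Latency limits its length, and [16] leaves this setting for future work.

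Passbacks make it reasonable to return to the discarded benchmark. *How much of the real auction does a waterfall of length $d$ recover, and does strategic behavior change the answer?*

Strategic behavior could move the answer in either direction. An exchange may hide its demand to obtain lower prices or a better position. It may also accept unprofitable offers to secure future inventory, which is the effect that [16] turns to the seller's advantage.

**Our Model & Results** We keep the model of [16], with its unknown mixture of myopic and strategic buyers, and let the seller make up to $d$ offers per impression. Define $\kappa(x)\in(0,1)$ by

$$\int_0^1\frac{dy}{1/\kappa(x)-1+y-y\ln y}=x .$$

| $d/n$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $\kappa(d/n)$, approximately | 0.098 | 0.23 | 0.44 | 0.61 | 0.745 |

We show that the best fraction of the auction's revenue that can be guaranteed in approximate equilibrium is $(1\pm O(1/n))\,\kappa(d/n)$, for all $d\le0.95n$ and for $d=n$. For $0.95n<d<n$ our bounds do not quite meet. Numerically, they differ by at most about one percent as $n\to\infty$.

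The algorithm, *Second Price Waterfall*, reproduces the whole auction at a reduced scale (Theorem 1). The seller and every buyer receive the same fraction of their auction payoffs. A buyer's position in the list depends on what the seller has learned about him, but the distribution of the offers that actually reach him does not, up to sampling error. Myopic behavior is therefore an $\widetilde{\mathcal O}(T^{-1/4})$-equilibrium.

The matching impossibility holds even for myopic buyers with known distributions (Theorem 2). So learning and incentives cost the seller nothing in the worst case, up to lower-order terms.

Our last result concerns the opposite effect. With two strategic buyers, the algorithms of [16] already recover the auction's entire revenue, because $\min(\mathrm E v_1,\mathrm E v_2)\ge\mathrm E\min(v_1,v_2)$. One might expect a full waterfall over strategic buyers to come close to this for every $n$. In fact the optimal fraction tends to $0.745\ldots$, exactly as for myopic buyers (Theorem 3). The obstacle is that a buyer privately knows how *often* he is interested.

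**Related Work** Kveton et al. [13] learn waterfalls against non-strategic buyers. Braverman et al. [3] earn the second-highest mean from strategic arms, with one arm chosen per round. Pricing a buyer from his rivals' data is central to [16] and to [11]. In a waterfall one must also control the probability that he is reached at all.

Sequential pricing with known distributions is closely tied to prophet inequalities [7, 9]. The constant $\kappa(1)$ is the optimal ratio for identical distributions [10, 12, 8]. The curve $\kappa$ appears, again for identical distributions, in [4]. For non-identical distributions with a free choice of order, Peng and Tang [17] obtained $0.7251$, and the sharp ratio $\kappa(1)$ was established in 2026 [18, 19, 20]. We use both results. For myopic buyers with known distributions and $d=n$, our revenue guarantee already follows from them. The case $d=n$ of our Lemma 1 is close to the transfer theorem of [20] and to a duality argument in [5].

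These results for non-identical distributions allow every buyer to be approached and take the distributions as given. What we add is the sharp dependence on $d$ for non-identical buyers, an implementation that strategic buyers cannot manipulate, and the impossibility for strategic buyers. Preserving incentives by scaling an allocation down uniformly is an idea of [14] and [2].

## 2 Preliminaries

There are $n\ge2$ buyers and $T$ rounds. The valuations $v_{b,t}\sim\mathbf D_b$ lie in $[0,1]$ and are independent across buyers and rounds. An *instance* specifies each buyer's distribution and whether he is myopic or strategic. The seller does not know the instance.

A *list* is a sequence of at most $d\le n$ pairs $(b,p)$, with distinct buyers $b$ and prices $p\in[0,1]$. It may be empty. In each round the seller chooses a list and makes its offers in order until one is accepted. The buyer who accepts pays his price $p$ and gains $v_{b,t}-p$. The model of [16] is the case $d=1$. We write $\mathrm{Rev}$ for the seller's expected total revenue. The notation $\widetilde{\mathcal O}$ hides factors depending on $n$ and powers of $\log T$.

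### 2.1 Buyer strategies and equilibria

A *myopic* buyer accepts exactly when $v_{b,t}\ge p$. A *strategic* buyer may use any randomized strategy. He may observe the current list and all past offers and responses, but he does not observe other buyers' valuations or his own future ones.

A *strategy rule* prescribes a strategy for each strategic buyer as a function of his own distribution. It does not depend on the rest of the instance.

**Definition 1 ($\epsilon$-equilibrium).** *A strategy rule is an $\epsilon$-equilibrium if, on every instance, no strategic buyer can raise his expected utility per round by more than $\epsilon$ through a unilateral deviation.*

### 2.2 Revenue Benchmark

Let $\mathrm{SMax}$ denote the second-largest entry of a vector. A second-price auction earns $\mathrm{SP}=\mathrm E[\mathrm{SMax}_b\,v_b]$ per round.

**Definition 2 (Attainable fraction).** *A number $c$ is attainable if there are algorithms and strategy rules, one for each $T$, and numbers $\epsilon_T\to0$, such that the rule is an $\epsilon_T$-equilibrium and $\mathrm{Rev}/T\ge c\cdot\mathrm{SP}-\epsilon_T$ on every instance.*

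Let $\mathrm{Opt}(n,d)$ be the supremum of the attainable fractions. Let $\mathrm{Opt}^{\rm str}(n,d)\ge\mathrm{Opt}(n,d)$ be the same quantity when all buyers are known to be strategic.

### 2.3 Prophet inequalities

The function $\kappa$ is the inverse of

$$\theta(c)=\int_0^1\frac{c\,dx}{1-c+cx(1-\ln x)},\qquad 0\le c<1 .$$

The function $\theta$ is increasing, convex and unbounded, with $\theta(0)=0$ and $\theta(c)\ge c$. Hence $\kappa(sx)\le s\kappa(x)$ for $s\ge1$. Also $\theta(0.725)>0.95$. The integrand is convex in $x$, so the midpoint rule with 20 cells certifies this. Put $\Gamma=\kappa(1)=0.7454\ldots$.

We use two published results.

**Fact 1** ([17, Section 3.1 and Lemma 3.3]; restated in [5, Theorem 4]). *Let $X_1,\dots,X_n$ be independent with positive densities on $[0,1]$. Let $q_b(y)=\Pr[X_b>y]$, and let $G_b$ be the distribution function of $\max_{b'\ne b}X_{b'}$. Define*

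$$g(y)=1-c\Pr[\mathrm{SMax}\,X>y],\qquad s_b(y)=\exp\Big(-\int_y^1\frac{c\,q_b}{g}\,dG_b\Big),\qquad f_b(dy)=\frac{c\,s_b(y)}{g(y)}\,dG_b(y).$$

*For the constant $c=0.7251\ldots$ of [17], each measure $f_b$ has total mass at most $1$.*

**Fact 2** ([18, Theorem 6.2], [19, Theorem 1], [20, Theorem 1]). *For independent bounded nonnegative random variables $Z_1,\dots,Z_n$, some order of inspection and stopping rule have expected reward at least $\Gamma\,\mathrm E[\max_bZ_b]$.*

## 3 Histograms with Passbacks

### 3.1 Second Price Waterfall Algorithm

To a single buyer, a second-price auction is a random posted price, namely the highest value among his rivals. We want the waterfall to show him that same random price with probability $c$, and nothing otherwise. This has to hold for all buyers at once, although each one who accepts blocks those behind him.

Fix the grid $P=\{0,\frac1k,\dots,\frac{k-1}k\}$. A *demand curve* is a nonincreasing function $q_b:P\to[0,1]$ with $q_b(0)=1$. Extend it by setting $q_b(1)=0$ and interpolating linearly.

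Given demand curves $q=(q_1,\dots,q_n)$, let $X_b$ be independent with $\Pr[X_b>y]=q_b(y)$, and let $Y_b=\max_{b'\ne b}X_{b'}$. Write $[y]$ for the random rounding of $y$ to an adjacent point of $P\cup\{1\}$ that has mean $y$. Then $\mathrm E\,q_b([y])=q_b(y)$. Define

$$\pi_b(p)=\Pr\big[[Y_b]=p\big],\qquad p\in P.$$

Note that $\pi_b$ does not depend on $q_b$.

A *plan* is a probability distribution over lists with prices in $P$. Its *reach* $r_b(p;q)$ is the probability that $b$ receives an offer at price $p$, when each offer $(b',p')$ is accepted independently with probability $q_{b'}(p')$. Set

$$c_{n,d}=\max\Big\{\min\big\{\kappa\big(\tfrac d{n+1}\big),\,0.725\big\},\ \Gamma\tfrac dn\Big\}.$$

**Lemma 1.** *For any demand curves $q$ there is a plan with $r_b(p;q)=c_{n,d}\,\pi_b(p)$ for every buyer $b$ and every $p\in P$.*

Such a plan solves a linear program with one variable per list, which has polynomial size for fixed $d$. The algorithm combines it with the exploration phase of [16].

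> **Second Price Waterfall**
>
> 1. Set $k=\lceil T^{1/4}\rceil$ and $h=\lceil\sqrt T\rceil$.
> 2. For each buyer $b$ and each nonzero $p\in P$, use the one-entry list $(b,p)$ for $h$ rounds.
> 3. Set $\hat q_b(0)=1$. For $p>0$, let $\hat q_b(p)$ be the least acceptance frequency of $b$ among the tested prices $p'\le p$.
> 4. Compute the plan of Lemma 1 for $\hat q$.
> 5. In each remaining round, draw a fresh list from this plan.

**Theorem 1.** *Under Second Price Waterfall, myopic behavior is an $\widetilde{\mathcal O}(T^{-1/4})$-equilibrium. When all buyers behave myopically,*

$$\mathrm{Rev}=c_{n,d}\,T\cdot\mathrm{SP}\pm\widetilde{\mathcal O}(T^{3/4}),$$

*and the expected utility per round of each buyer $b$ is*

$$c_{n,d}\,\mathrm E\big[(v_b-\max_{b'\ne b}v_{b'})^+\big]\pm\widetilde{\mathcal O}(T^{-1/4}).$$

These payoffs add up to $c_{n,d}\,\mathrm E[\max_bv_b]\pm o(1)$ per round. Each round applies a stopping rule to at most $d$ valuations. Letting $T\to\infty$ and rescaling gives a prophet inequality with limited inspections.

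**Corollary 1.** *Among any $n$ independent bounded nonnegative random variables, one can choose $d$, an order and a stopping rule whose expected reward is at least $c_{n,d}$ times the expected maximum of all $n$.*

### 3.2 Splitting the probability space

Let $q^*_b(p)=\Pr[v_b\ge p]$ for $p\in P$, and let $\eta=\sqrt{\ln T/h}$. Following [16], we isolate an event Nice. It is the event that $\max_p|\hat q_b(p)-q^*_b(p)|\le\eta$ for every buyer who behaves myopically. When we study a deviation, the deviating buyer is left out of this definition.

Because $q_b^*$ is nonincreasing, taking minima in step 3 does not increase the largest error. Hoeffding's inequality therefore gives $\Pr[\text{not Nice}]\le2nk/T^2$.

**Lemma 2.** *Suppose all buyers other than $b$ behave myopically. On Nice, whatever $b$ does, the plan computed in step 4 satisfies*

$$\sum_{p\in P}\big|r_b(p;q^*)-c_{n,d}\,\pi_b(p)\big|\le d\eta,$$

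*where $\pi_b$ is computed from $\hat q$.*

*Proof.* Buyer $b$ occurs at most once in a list. The probability of reaching him is a product of fewer than $d$ factors $1-q_{b'}(p')$, all with $b'\ne b$. Replacing $\hat q$ by $q^*$ changes it by at most $d\eta$. Average over the plan and apply Lemma 1. □

### 3.3 Proof of $\epsilon$-equilibrium in Theorem 1

Fix $b$ and let the others be myopic. The exploration schedule is fixed, so myopic behavior maximizes his utility in each exploration round. The others' answers in this phase do not depend on his behavior. Hence neither Nice nor $\pi_b$ does.

Consider a later round, and condition on the history. The offer that reaches $b$ is independent of his current valuation. His expected utility is therefore at most

$$\sum_pr_b(p;q^*)\,\mathrm E(v_b-p)^+,$$

with equality if he responds myopically. On Nice, Lemma 2 puts this sum within $d\eta$ of

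$$c_{n,d}\sum_p\pi_b(p)\,\mathrm E(v_b-p)^+. \tag{1}$$

He cannot influence (1). So in every round a deviation gains at most $2d\eta+2nk/T^2=\widetilde{\mathcal O}(T^{-1/4})$ in expectation. □

The bound holds round by round, so it also covers buyers who discount the future, provided their weights on the rounds are normalized to sum to one.

### 3.4 Proof of the payoffs in Theorem 1

Exploration takes $O(nT^{3/4})$ rounds, and the complement of Nice contributes a negligible amount. Condition on an outcome of exploration in Nice, and define $X_b$ and $Y_b$ from $\hat q$.

Inside each grid cell, both $\Pr[v_b>y]$ and the interpolated $q_b^*(y)$ lie between the values of $q_b^*$ at the endpoints. Coupling $X_b$ and $v_b$ through their quantiles gives

$$\mathrm E|X_b-v_b|=\int_0^1\big|\hat q_b(y)-\Pr[v_b>y]\big|\,dy\le\eta+1/k. \tag{2}$$

A price of $1$ gives no utility, so the sum in (1) equals $\mathrm E(v_b-[Y_b])^+$. By (2), this is within $n(\eta+1/k)$ of $b$'s utility in the auction.

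The revenue per round is $\sum_{b,p}r_b(p;q^*)\,p\,q_b^*(p)$. By Lemma 2, up to an error $O(n^2(\eta+1/k))$ it equals

$$c_{n,d}\sum_b\mathrm E\big[Y_b\,\hat q_b(Y_b)\big]=c_{n,d}\sum_b\mathrm E\big[Y_b\mathbf 1\{X_b>Y_b\}\big]=c_{n,d}\,\mathrm E[\mathrm{SMax}\,X].$$

By (2) again, $\mathrm E[\mathrm{SMax}\,X]$ is within $n(\eta+1/k)$ of $\mathrm{SP}$. □

### 3.5 Proof of Lemma 1

We prove the lemma separately for each of the two terms in the definition of $c_{n,d}$. Write $c$ for the term under consideration.

**Reduction to weights.** It suffices to show that for all weights $w_b(p)\ge0$, some single list satisfies

$$\sum_{b,p}w_b(p)\,r_b(p;q)\ \ge\ c\sum_{b,p}w_b(p)\,\pi_b(p). \tag{3}$$

Indeed, the reach vectors of plans form a polytope. By (3) and the separating hyperplane theorem, some plan has $r_b(p;q)\ge c\pi_b(p)$ in every coordinate.

To obtain equality, draw a list from this plan and keep each entry $(b,p)$ independently with probability $c\pi_b(p)/r_b(p;q)$, reading $0/0$ as $0$. Replace an entry that is not kept by a coin toss. With probability $q_b(p)$ the list ends just before it, and otherwise the entry is skipped.

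Whether kept or not, an entry now ends the round with probability $q_b(p)$. Every position is thus reached with the same probability as before, and the new plan has reach exactly $c\pi_b(p)$.

There are finitely many lists, and both sides of (3) are continuous in $q$. So we may assume that each $q_b$ is strictly decreasing on $P\cup\{1\}$. Then $X_b$ has a positive density, and $q_b(p)>0$ for $p\in P$.

The case $c=\Gamma d/n$ is derived from Fact 2 in Appendix A. From here on, $c=\min\{\kappa(d/(n+1)),0.725\}$.

**Lists of unrestricted length.** This step is the construction of [17]. Use the notation of Fact 1 with our value of $c$. Since $\Pr[\mathrm{SMax}\,X>y]=\sum_b\int_y^1q_b\,dG_b$, differentiation shows that

$$\prod_bs_b(y)=g(y),\qquad s_b(y)=1-\int_y^1q_b\,df_b. \tag{4}$$

By the first identity, $s_b/g=\prod_{b'\ne b}s_{b'}^{-1}$, which increases with $c$. So the mass $m_b$ of $f_b$ increases with $c$, and Fact 1 gives $m_b\le1$.

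Let each buyer independently draw a price $y$ from $f_b$, being absent with probability $1-m_b$. Approach the buyers who are present in decreasing order of $y$, at the rounded prices $[y]$. A rounded price of $1$ means that no offer is made.

By (4), buyer $b$ is reached with an unrounded price in $dy$ with probability

$$f_b(dy)\prod_{b'\ne b}s_{b'}(y)=c\,dG_b(y).$$

This procedure therefore has reach $c\pi_b(p)$. However, its lists may be longer than $d$.

**Bounding the expected length.** The variable $Y_b$ equals $\max X$ for the $n-1$ losers of the auction and $\mathrm{SMax}\,X$ for the winner. Using $s_b\le1$,

$$\sum_bm_b\le\sum_b\mathrm E\frac c{g(Y_b)}=(n-1)\,\mathrm E\frac c{g(\max X)}+\mathrm E\frac c{g(\mathrm{SMax}\,X)}. \tag{5}$$

For $y>0$, put $F_b=\Pr[X_b\le y]$ and $x=\prod_bF_b$. Since $1/F_b-1\ge-\ln F_b$,

$$\Pr[\mathrm{SMax}\,X\le y]=x\Big(1+\sum_b(1/F_b-1)\Big)\ge x(1-\ln x).$$

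Thus $g(y)\ge1-c+cx(1-\ln x)$. At $y=\max X$ the quantity $x$ is uniform on $[0,1]$. So the first expectation on the right of (5) is at most $\theta(c)$.

The variable $g(\mathrm{SMax}\,X)$ is uniform on $[1-c,1]$. So the second expectation is $\ln\frac1{1-c}$, which is at most $2c\le2\theta(c)$ because $c\le3/4$. Altogether,

$$\sum_bm_b\le(n+1)\,\theta(c)\le d. \tag{6}$$

**From expected length to length.** For each $b$, independently draw $y$ from $f_b/m_b$ and let $p=[y]$. Set $Z_b=w_b(p)/q_b(p)$ with probability $q_b(p)$, which represents acceptance, and set $Z_b=0$ otherwise. The set function $\Psi(S)=\mathrm E\max_{b\in S}Z_b$, with $\Psi(\emptyset)=0$, is monotone and submodular.

Let $\bar\Psi(m)$ be the mean of $\Psi(S)$ when each $b$ belongs to $S$ independently with probability $m_b$. The right side of (3) is the expected value of $Z_b$ for the first buyer who accepts in the procedure above. Hence it is at most $\bar\Psi(m)$.

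We now apply pipage rounding [1, 6]. By (6) and monotonicity, we may increase the $m_b$ within $[0,1]$ until they sum to $d$. By submodularity, $\bar\Psi$ is convex along any line that moves mass from one coordinate to another. Given two fractional coordinates, we can therefore move mass between them until one is integral, without decreasing $\bar\Psi$. Repeating this produces a set $S$ of size $d$ with $\Psi(S)\ge\bar\Psi(m)$.

Finally, fix prices for the buyers in $S$ at which the conditional mean of $\max_{b\in S}Z_b$ is at least $\Psi(S)$. Drop the buyers whose price is $1$, and list the rest in decreasing order of $w_b(p)/q_b(p)$. The first buyer to accept has the largest $Z_b$, so this list satisfies (3). □

## 4 Limits of Simulation

We now show that the algorithm's guarantee cannot be improved, even by a seller who cares only about revenue.

**Theorem 2.** *Let $n\ge6$ and suppose $\kappa(d/(n-5))\le3/4$. Then $\mathrm{Opt}(n,d)\le\kappa(d/(n-5))$. This holds even if all buyers are myopic and have the same known distribution.*

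Together with Theorem 1 and the inequality $\kappa(sx)\le s\kappa(x)$, this gives our main result.

**Corollary 2.** *Uniformly over $d\le0.95n$ and $d=n$, we have $\mathrm{Opt}(n,d)=(1\pm O(1/n))\,\kappa(d/n)$.*

**Theorem 3.** $\lim_{n\to\infty}\mathrm{Opt}^{\rm str}(n,n)=\Gamma$.

### 4.1 A hard revenue curve

Both proofs use a pricing version of the extremal distributions of [10, 12, 4]. Fix $c\in(0,3/4]$. For $z\ge0$ define

$$\gamma(z)=1-c+ce^{-z}(1+z),\qquad\varphi(z)=\int_z^\infty\frac{ce^{-s}}{\gamma(s)^2}\,ds,\qquad R(z)=\frac1{\gamma(z)}+z\varphi(z),$$

and put $V=\varphi(0)$. Since $\gamma'(z)=-cze^{-z}$, we have $R'=\varphi$. So $R$ is concave and increases from $1$ to $1/(1-c)$. The price $y(z)=R(z)/z$ decreases from $\infty$ to $0$.

Let $\zeta$ be the sum of two independent standard exponential variables, so that it has density $ze^{-z}$. Integration by parts gives

$$c\,\mathrm E\,y(\zeta)=\int_0^\infty\frac{ce^{-z}}{\gamma}\,dz+\int_0^\infty(1-\gamma)\frac{ce^{-z}}{\gamma^2}\,dz=V. \tag{7}$$

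For $v\ge0$ define

$$\Phi(v)=\sup_{z\ge0}\big(R(z)-vz\big),\qquad\tau(v)=\int_0^v\frac{ds}{\Phi(s)}.$$

The function $\Phi$ is nonincreasing with values in $[1,\frac1{1-c}]$, so $\tau$ is strictly increasing and convex. Also $\Phi(\varphi(z))=1/\gamma(z)$. Substituting $s=\varphi(z)$ and then $x=e^{-z}$ gives

$$\tau(V)=\int_0^\infty\frac{ce^{-z}}{\gamma(z)}\,dz=\theta(c). \tag{8}$$

**Lemma 3.** *Suppose $W_0=0$ and $0\le W_j-W_{j-1}\le\omega_j\Phi(W_{j-1})$ for $j=1,\dots,\ell$. Then*

$$\tau(W_\ell)\le\sum_j\omega_j+4\theta(c)\max_j\omega_j.$$

*Proof.* Since $\Phi$ is nonincreasing and at least $1$,

$$\tau(W_j)-\tau(W_{j-1})\le\omega_j\frac{\Phi(W_{j-1})}{\Phi(W_j)}\le\omega_j+\omega_j\big(\Phi(W_{j-1})-\Phi(W_j)\big).$$

The differences of $\Phi$ are nonnegative and sum to at most $c/(1-c)\le4c\le4\theta(c)$. □

In the next two subsections valuations lie in $[0,M]$ for a constant $M$. Dividing all valuations and prices by $M$ returns us to the model.

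### 4.2 Myopic buyers

*Proof of Theorem 2.* Let $c=\kappa(d/(n-5))$. Give buyer $b$ the valuation $\min\{M,\,y((n-1)E_b)\}$, where the $E_b$ are independent standard exponential variables. The price $y(z)$ is accepted with probability at most $z/(n-1)$.

Let $W_j$ be the supremum of the revenues of lists of length at most $j$. Then

$$0\le W_j-W_{j-1}\le\sup_{z>0}\frac{z\,(y(z)-W_{j-1})}{n-1}=\frac{\Phi(W_{j-1})}{n-1}.$$

Since $d=(n-5)\theta(c)$, Lemma 3 gives

$$\tau(W_d)\le\frac{d+4\theta(c)}{n-1}=\theta(c).$$

By (8), no algorithm earns more than $V$ in expectation in any round.

The second-smallest $E_b$ is distributed as $E'/n+E''/(n-1)$, with $E'$ and $E''$ independent standard exponential variables. After multiplication by $n-1$ this is at most $E'+E''$. Hence $\mathrm{SP}\ge\mathrm E\min\{M,y(\zeta)\}$. By (7), this tends to $V/c$ as $M\to\infty$. □

### 4.3 Strategic buyers

The previous proof does not apply to strategic buyers, who may pay more than their current valuation. We therefore give each buyer a private rate at which he is interested, spread over many scales. His ability to imitate lower rates removes the seller's extra power.

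*Proof of Theorem 3.* Theorem 1 gives $\mathrm{Opt}^{\rm str}(n,n)\ge\Gamma$. For the converse, fix $c\in(\Gamma,3/4]$, a number $\sigma$ with $1<\sigma<\theta(c)$, and positive integers $M$ and $L$. Let $\bar y(z)=\min\{M,y(z)\}$ for $z\le M$, and let $\bar y(z)=0$ for $z>M$.

**A random instance.** Each buyer independently draws a type $J\in\{0,\dots,L\}$ with $\Pr[J\ge j]=\sigma^{-j}$, and keeps it for all rounds. Type $j$ has rate

$$\lambda_j=\lambda_0\sigma^j,\qquad\text{where }\lambda_0=\frac1{1+L(1-1/\sigma)}.$$

This choice makes $\mathrm E\lambda_J=1$. In each round the valuation of type $j$ is $x_j(U)=\bar y(nU/\lambda_j)$, with a fresh $U$ uniform on $[0,1]$. We may assume that the buyer observes $U$, since he can sample it conditionally on his valuation. Take $n\ge M\lambda_L$.

After averaging over types, the variables $nU/\lambda_J$ are independent across buyers and satisfy $\Pr[nU/\lambda_J\le z]=z/n$ for $z\le M$. The Poisson limit theorem gives

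$$\mathrm E[\mathrm{SP}]\to\mathrm E\,\bar y(\zeta)\qquad\text{as }n\to\infty. \tag{9}$$

**Bounding payments.** We use a discrete form of Myerson's argument [15]. Fix an algorithm, an $\epsilon$-equilibrium and a buyer. For his type $j$, let $u_j$ be his expected utility, and let $a_j(s)$ be the probability that he buys given $U=s$. Both are averaged over rounds and over the other buyers' types.

Rejecting every offer shows that $u_0\ge-\epsilon$. Type $j+1$ can run the strategy of type $j$ on the fictitious valuations $x_j(U)$. The other buyers' strategies do not depend on his type, so

$$u_{j+1}\ge u_j+\int_0^1(x_{j+1}-x_j)\,a_j\,ds-\epsilon.$$

Summing these inequalities gives

$$\mathrm E\,u_J\ge\sum_{j<L}\Pr[J>j]\int_0^1(x_{j+1}-x_j)\,a_j\,ds-(L+1)\epsilon.$$

For $j<L$ we have $\Pr[J>j]=\Pr[J=j]/(\sigma-1)$. His expected payment per round is $\mathrm E\big[\int x_Ja_J\,ds-u_J\big]$. It is therefore at most $\mathrm E\int\psi_Ja_J\,ds+(L+1)\epsilon$, where

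$$\psi_j=\frac{\sigma x_j-x_{j+1}}{\sigma-1}\quad(j<L),\qquad\psi_L=x_L.$$

Call $\psi_J(U)$ the buyer's virtual value. Revenue per round is at most the expected virtual value of the purchaser, averaged over rounds, plus $n(L+1)\epsilon$.

**Bounding virtual values.** Buyers of type $L$ contribute at most

$$n\sigma^{-L}\,\mathrm E\,x_L(U)\le n\sigma^{-L}\cdot M\cdot\frac{M\lambda_L}n=M^2\lambda_0.$$

We account for this separately and treat their virtual values as zero.

Let $j<L$ and $z=nU/\lambda_j$. If $z>M$, then $\psi_j(U)\le0$. If $z\le M$, use the concave function $R_M(z)=\min\{Mz,R(z)\}$ and its right derivative to write

$$\psi_j(U)=\frac{R_M(z)-R_M(z/\sigma)}{z-z/\sigma}\le R_M'(z/\sigma).$$

Since $R_M(0)=0$ and $R_M\le R$, for every $v\ge0$ we obtain

$$\mathrm E(\psi_j(U)-v)^+\le\frac{\sigma\lambda_j}n\int_0^\infty(R_M'(z)-v)^+\,dz\le\frac{\sigma\lambda_j}n\,\Phi(v). \tag{10}$$

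**One round.** Condition on the types, the history and the list, which has some length $\ell$. A buyer's decision is independent of the current valuations of those behind him. By backward induction, the purchaser's expected virtual value is at most $W_\ell$, where

$$W_0=0,\qquad W_i=W_{i-1}+\mathrm E(Z_i-W_{i-1})^+,$$

and $Z_i$ is the virtual value of the $i$-th buyer from the end. Lemma 3 and (10) give

$$\tau(W_\ell)\le\frac\sigma n\sum_b\lambda_{J_b}+\frac{4\theta(c)\sigma\lambda_L}n.$$

The right side has mean $\sigma+O(1/n)$, which is below $\theta(c)$ for large $n$. By Jensen's inequality and (8), $\mathrm EW_\ell\le V$. Thus, on average over the instance,

$$\mathrm{Rev}/T\le V+M^2\lambda_0+n(L+1)\epsilon.$$

An attainable fraction is guaranteed on every instance, and hence on average. Let $T\to\infty$, so that $\epsilon\to0$, and then use (9):

$$\limsup_{n\to\infty}\mathrm{Opt}^{\rm str}(n,n)\le\frac{V+M^2\lambda_0}{\mathrm E\,\bar y(\zeta)}.$$

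Let $L\to\infty$, so that $\lambda_0\to0$, and then let $M\to\infty$. By (7), the bound tends to $c$. Finally let $c$ decrease to $\Gamma$. □

## 5 Discussion and Future Directions

In the worst case, each of the first few offers in a waterfall recovers about a $1/n$ share of the auction's revenue. Later offers recover less, and all $n$ together recover about three quarters. The seller can obtain these shares without knowing anything about the buyers.

We have not determined the exact fraction for $0.95n<d<n$. We expect it to be $\kappa(d/n)$ there too. Our count of the expected list length remains valid in that range, but the construction of [17] may require some buyer to be present with probability greater than one.

The value of $\mathrm{Opt}^{\rm str}(n,d)$ for $d$ well below $n$ is also open. Places on a short list are scarce, and strategic buyers will pay for them, as they do in [16]. Theorem 3 shows that their willingness to pay gives no worst-case advantage in large markets once every buyer has a place.

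Finally, we have not optimized the $T^{3/4}$ error term, and our proofs rely on valuations being independent across buyers. With correlated valuations, a passback carries information about the impression.

## A Proof of Lemma 1 for Long Lists

We prove (3) for $c=\Gamma d/n$, with each $q_b$ strictly decreasing. Set $w_b(1)=0$.

Let $H_b$ be the least nondecreasing concave function on $[0,1]$ such that $H_b(0)=0$ and $H_b(q_b(p))\ge w_b(p)$ for all $p\in P$. It is piecewise linear. Each maximal linear piece with positive slope ends at one of the points $(q_b(p),w_b(p))$.

The variables $U_b=q_b(X_b)$ are independent and uniform on $[0,1]$. Put $Z_b=H_b'(U_b)$, which is bounded and nonnegative. By concavity,

$$\sum_pw_b(p)\pi_b(p)=\mathrm E\,w_b([Y_b])\le\mathrm E\,H_b(q_b(Y_b))=\mathrm E\big[Z_b\mathbf 1\{X_b>Y_b\}\big].$$

At most one buyer has $X_b>Y_b$. Summing over buyers gives

$$\sum_{b,p}w_b(p)\pi_b(p)\le\mathrm E\max_bZ_b.$$

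By Fact 2, in some order the optimal stopping rule earns at least $\Gamma\,\mathrm E\max_bZ_b$. We may take this rule to accept $Z_b$ exactly when it exceeds the continuation value, which is a nonnegative constant. Up to a null set, this event is either empty or equal to $\{U_b<q_b(p)\}$ for a price $p$ with $H_b(q_b(p))=w_b(p)$.

In the first case omit $b$. In the second, list him at price $p$, and note that

$$\mathrm E\big[Z_b\mathbf 1\{U_b<q_b(p)\}\big]=w_b(p).$$

For the resulting sequence of at most $n$ offers, the left side of (3) equals the reward of the stopping rule.

Now keep only the offers to a uniformly random set of $d$ buyers. Each offer survives with probability $d/n$, and deleting offers can only increase the reach of the others. So some list of length at most $d$ satisfies (3) with $c=\Gamma d/n$. □
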